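# The Price of Feasibility in Network Sharing with Private Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeNUM Mechanism of Zhang and Huang maximizes network utility at every equilibrium, although local constraints are private and each agent sends only two numbers per shared constraint. Out of equilibrium, however, it can order an agent to supply resources that she does not have. We determine what it costs to prevent this. We study deterministic mechanisms that assign budgets and taxes after $r$ rounds of messages. Agents use pure *safe* strategies, which keep their own budgets feasible whatever the others do. We require that an equilibrium exists and that every equilibrium is $\varepsilon$-efficient, individually rational and budget balanced. For two agents sharing $d\ge3$ constraints, the worst-case communication must be

$$\Omega\big(\varepsilon^{-(d-2)/(4r-2)}\big)$$

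bits, for fixed $d$ and $r$. We match this bound up to one logarithmic factor, for normalized problems with inequality constraints and a fixed Slater margin, on any fixed network in which each agent influences at most $d$ constraints. Without safety, $O(\log(1/\varepsilon))$ bits suffice. We also show that exact efficiency is impossible for semialgebraic mechanisms that exchange finitely many real numbers, already with two agents and three constraints. The lower bounds convert a mechanism into a Boolean circuit of depth $2r-1$.

**Index Terms.** Mechanism design, network utility maximization, private constraints, communication complexity.

## I. Introduction

### A. Motivations

In a shared network, the resources belong to the participants. The designer may not know how much traffic a provider can carry, or how much power it needs to do so. Zhang and Huang [1] model this situation as a decomposable network utility maximization (DeNUM) problem with private utilities and constraints. Their mechanism divides each shared constraint into individual budgets and lets every agent optimize within her own budget. Messages are short, and nobody has to describe her feasible set.

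The analysis in [1] checks that a deviating agent can meet her own new budget. It does not check that the others can meet theirs. A user who asks for more traffic is treated as receiving it, even when the provider cannot carry it. Feasibility outside equilibrium is a standard design goal, and short messages can achieve it when the constraints are public [2]. This leads to the following question.

**Question.** *How much must agents communicate if every equilibrium is to be efficient and no deviation may force another agent outside her private constraints?*

### B. Solution Approach and Contributions

Suppose that an equilibrium involves no sharing. Every service that the provider can offer must still be open to the user through some deviation. Otherwise the equilibrium would survive when the user wants that service. Services that she cannot offer must be closed to him. Her equilibrium messages must therefore commit her to exactly her feasible set.

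In one round, this requires a description of the set. With more rounds, she can announce how large it is and submit to an audit. An audit of bounded length is a circuit of bounded depth, and such circuits count poorly. Our results make this connection quantitative. They concern deterministic budget mechanisms and pure equilibria in safe strategies, as defined in Section IV.

- *Lower bound.* With two agents and $d\ge3$ constraints, making every equilibrium $\varepsilon$-efficient, individually rational and budget balanced takes at least $\frac1{20}(80\varepsilon)^{-(d-2)/(4r-2)}-2$ bits in $r$ rounds (Theorem 1). For fixed $r$ and a small constant $\varepsilon$, this is exponential in $d$.
- *Real-valued messages.* No semialgebraic mechanism with finitely many rounds and finite-dimensional messages is both safe and exactly efficient on these problems, even with subsidies (Theorem 2).
- *Matching mechanism.* For normalized problems with inequality constraints and a Slater margin, the exponent $(d-2)/(4r-2)$ is attained for every $r$ and any number of agents (Theorem 3). Each additional round thus lowers the optimal exponent.

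**Table I. Mechanisms with guarantees at every equilibrium**

| Reference | Private constraints | Feasible off equilibrium | Messages |
|---|---|---|---|
| [2] | No | Yes | Finitely many reals |
| [3] | Yes | Yes | Entire production sets |
| DeNUM [1] | Yes | No | Finitely many reals |
| This paper, accuracy $\varepsilon$ | Yes | Yes | $\tilde\Theta(\varepsilon^{-(d-2)/(4r-2)})$ bits |

Section II reviews earlier work, and Section III gives an example. Section IV defines the model. Sections V and VI present the lower bounds and the mechanism, and Section VII concludes. Complete proofs are in the Appendix.

## II. Literature Review

### A. Feasible Nash Mechanisms

Sinha and Anastasopoulos [2] keep allocations feasible by scaling demands back to a publicly known region. Hurwicz, Maskin and Postlewaite [3] study unknown endowments and production sets. Their agents report these objects, cannot overstate them, and are given incentives not to understate them. Our safe strategies and our reward for larger claims adapt these ideas. Tian [4] obtains finite-dimensional messages for pricing equilibria with unknown technologies, in a different model with consumers and firms. Theorem 2 rules out a semialgebraic analogue for DeNUM problems.

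### B. Communication in Nash Implementation

Reichelstein and Reiter [5] study the smallest message spaces that implement Walrasian allocations. The closest work on multistage mechanisms is by Segal [6]. For a known set of alternatives, he shows that two stages and a constant number of announced alternatives suffice for a broad class of rules, including approximate Pareto efficiency. With private feasible sets, we show that no fixed number of stages gives comparably short messages.

### C. Techniques

Our lower bound combines Maskin's monotonicity argument [7] with Håstad's switching lemma [8], [9]. Lemma 2 is a routine use of the latter. Our audits follow the divide-and-conquer monotone formulas for threshold functions [10], [11]. Approximating a convex set through its distances from a net on a surrounding sphere goes back to Dudley [12] and Bronshtein and Ivanov [13]. We remove unwanted equilibria with a standard modulo game [14]. The contributions here are the reduction from feasible implementation to circuits and the resulting tight tradeoff.

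## III. An Example of Infeasibility outside Equilibrium

**Example 1.** A user has utility $4x_1-x_1^2/2$ on $[0,3]$. A provider has utility $-x_2^2/2$ on $[0,1]$, and her capacity is private. The shared constraint is $x_1-x_2\le0$. The optimum is $x_1=x_2=1$, with network utility $3$.

The DeNUM Mechanism converts proposals $\tau_1,\tau_2$ into the requirements $x_1\le t$ and $x_2\ge t$, where $t=(\tau_1-\tau_2)/2$. It has an equilibrium with proposals $(1,-1)$ and price $3$. If the user proposes $\tau_1=3$, the provider must supply two units, which is impossible. No message protects her against all proposals of the user.

A natural repair is to trade only what both sides have offered, so that $t=\max\{0,\min\{\tau_1,-\tau_2\}\}$. The provider is now protected. However, the proposals $(0,0)$ with any common price form an equilibrium, and all gains from sharing are lost.

## IV. The Network Utility Maximization Problem

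### A. System Model

There are $I\ge2$ agents. Constraint $n$ couples a set $\mathcal I_n$ of at least two agents. Agent $i$ influences a nonempty set $\mathcal N_i$ of at most $d$ constraints. This network structure is public.

As in [1], agent $i$ has a private compact convex action set $\mathcal X_i\ni0$, a strictly concave utility $U_i$, and convex influence functions $h_i=(h_{i,n})_{n\in\mathcal N_i}$. All these functions are differentiable. The problem is

$$\mathrm{OPT}=\max_{x_i\in\mathcal X_i}\ \sum_iU_i(x_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal I_n}h_{i,n}(x_i)\le0\ \text{ for all }n.$$

We assume $h_i(0)\le0$. A public capacity $c_n\ge0$ is included by subtracting $c_n/|\mathcal I_n|$ from each $h_{i,n}$.

**Assumption 1 (Normalization and Margin).** On $\mathcal X_i$, we have $|h_{i,n}|\le1$ and $\max U_i-\min U_i\le1$. For a public $\eta\in(0,1]$, some action profile $\tilde x$ satisfies $\sum_{i\in\mathcal I_n}h_{i,n}(\tilde x_i)\le-\eta|\mathcal I_n|$ for all $n$.

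A *budget* $t_i\in\mathbb R^{\mathcal N_i}$ requires $h_i(x_i)\le t_i$. Budgets are enforceable, as in the DeNUM Mechanism. Let $Y_i$ be the set of budgets that agent $i$ can meet. For $t_i\in Y_i$, let

$$V_i(t_i)=\max\{U_i(x_i):x_i\in\mathcal X_i,\ h_i(x_i)\le t_i\}.$$

We add a constant to $U_i$ so that the outside option is $V_i(0)=0$. The set $Y_i\subseteq[-1,\infty)^{\mathcal N_i}$ is convex and upward closed. The function $V_i$ is concave and nondecreasing, and $|V_i|\le1$. We write $W(t)=\sum_iV_i(t_i)$.

### B. Mechanisms and Safe Equilibria

In each of $r$ rounds, the agents simultaneously send messages, which then become public. The available messages may depend on earlier rounds. A mechanism maps the complete transcript $H$ to taxes $\Pi_i(H)$ and budgets $t_i(H)$ satisfying

$$\sum_{i\in\mathcal I_n}t_{i,n}(H)\le0\quad\text{for all }n.\tag{1}$$

Agent $i$'s payoff is $V_i(t_i(H))-\Pi_i(H)$. The *cost* of a mechanism is $\log_2$ of the number of possible transcripts. The DeNUM Mechanism has this form, with $r=1$ and real messages.

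**Definition 1 (Safe Equilibrium).** A pure strategy of agent $i$ is *safe* if $t_i(H)\in Y_i$ for every transcript $H$ consistent with it. A *safe equilibrium* is a profile of safe strategies at which no agent has a profitable safe deviation.

Thus an agent never accepts the risk of an obligation that she cannot fulfill. She remains free to understate her abilities.

### C. Desirable Mechanism Properties

For every problem satisfying Assumption 1, we require the following.

- (E0) **Existence:** there is a safe equilibrium.
- (E1) **$\varepsilon$-Efficiency:** every safe equilibrium has $W(t)\ge\mathrm{OPT}-\varepsilon$.
- (E2) **Individual Rationality:** every safe equilibrium gives each agent a nonnegative payoff.
- (E3) **Budget Balance:** every safe equilibrium has $\sum_i\Pi_i=0$.

Our lower bounds use (E2) and (E3) only through a weaker property, which also follows from (E1) with $\varepsilon=0$.

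- (E4) **No Harm:** every safe equilibrium has $W(t)\ge0$.

## V. Impossibility Results

### A. A Family of Sharing Problems

Fix $d\ge3$ and $0<\varepsilon\le1/80$. Put $\kappa=10\varepsilon$ and $\rho=\kappa/32$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R_+^{d-1}$ with

$$u_j\cdot u_l\le1-\kappa\quad(j\ne l),\qquad m\ge(80\varepsilon)^{-(d-2)/2}.\tag{2}$$

Agent 1, the user, supplies power $s$ and consumes a rate vector $z\in\mathbb R^{d-1}$. Agent 2, the provider, converts power into rates. Her private rate region is indexed by $S\subseteq[m]$. With actions $x=(z,s)$ and Euclidean norms, set

$$\mathcal X_1=\{z\ge0,\ \|z\|\le1,\ 0\le s\le1\},\qquad h_1(x)=(z,-s),$$

$$\mathcal X_2(S)=\{z\ge0,\ \|z\|\le s\le1,\ u_j\cdot z\le(1-\kappa)s\ \ \forall j\notin S\},\qquad h_2(x)=(-z,s).$$

The service $(u_j,1)$ is available exactly when $j\in S$. The provider's utility is $U^0(x)=-\rho\|x\|^2$. The user's utility is either $U^0$ or one of

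$$U^j(x)=U^0(x)+\tfrac14\big(u_j\cdot z-(1-\kappa)s\big),\qquad j\in[m].$$

For $0\le j\le m$, call the resulting problem $P(j,S)$, and write $V_1^j$ for the user's value function. Appendix A verifies (2), and also Assumption 1 for every $\eta\le1/(16\sqrt d)$. These problems satisfy the standing assumptions of [1] as well.

### B. From Equilibria to Circuits

Fix a mechanism and a reference transcript $\bar H$. A transcript $H$ is *acceptable for* $(\bar H,S)$ if it satisfies three conditions.

- (A1) $t_2(H)\in Y_2(S)$.
- (A2) For each $k$, if $H$ agrees with $\bar H$ before round $k$, then the provider's message in round $k$ also agrees.
- (A3) If $H$ is consistent with some safe strategy of the user, then $V_1^0(t_1(H))-\Pi_1(H)\le-\Pi_1(\bar H)$.

Let $f_{\bar H}(S)=1$ if the provider has a strategy under which every transcript is acceptable, and $f_{\bar H}(S)=0$ otherwise. This is a monotone Boolean function of $S$. A *minterm* of a monotone function is a minimal set on which it equals one.

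**Lemma 1 (Minimality).** *Suppose that (E1) and (E4) hold. If $\bar H$ is the transcript of a safe equilibrium of $P(0,S)$, then $S$ is a minterm of $f_{\bar H}$.*

Together with (E0), this makes every subset of $[m]$ a minterm of some $f_{\bar H}$. Small shallow circuits cannot have so many minterms.

**Lemma 2 (Covering by Minterms).** *Consider a circuit on $m$ variables with $D$ levels of AND and OR gates, and at most $K$ gates per level. A gate may read any number of variables, constants and lower gates. If every $S\subseteq[m]$ is a minterm of some gate, then*

$$m<\big(10(\lceil\log_2K\rceil+2)\big)^D.$$

Appendices B and C prove the two lemmas.

### C. Lower Bounds

**Theorem 1 (Communication).** *Let two agents share $d\ge3$ constraints, with $\eta\le1/(16\sqrt d)$ and $0<\varepsilon\le1/80$. Every $r$-round mechanism satisfying (E0), (E1) and (E4) has cost at least*

$$\tfrac1{20}(80\varepsilon)^{-\frac{d-2}{4r-2}}-2.$$

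*In particular, this holds under (E0)–(E3).*

*Proof Sketch:* The provider's first message is fixed by $\bar H$. Her later choices are OR gates, and the user's choices are AND gates. This gives depth $2r-1$. See Appendix D.

Call a mechanism *semialgebraic* if each message ranges over a fixed finite-dimensional Euclidean space and the budget and tax rules have semialgebraic graphs. This includes all rules built from arithmetic operations, maxima and finitely many polynomial case distinctions.

**Theorem 2 (Real-Valued Messages).** *Let two agents share three constraints, with $\eta\le1/(16\sqrt3)$. No semialgebraic mechanism with finitely many rounds satisfies both (E0) and (E1) with $\varepsilon=0$.*

*Proof Sketch:* The circuit now has infinitely many gates, but they compute only polynomially many distinct functions. See Appendix E.

**Remark 1.** For $r=1$, each $f_{\bar H}$ is a conjunction or is identically zero, so it has at most one minterm. Whatever the message spaces, an equilibrium transcript of $P(0,S)$ therefore discloses the provider's entire feasible set.

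**Remark 2.** One may require equilibrium strategies to be safe, but allow every deviation whose resulting budget the deviator can meet, as in [1]. Both theorems remain true. Only the premise of (A3) changes, to $t_1(H)\in Y_1$.

## VI. The Audit Mechanism

### A. Key Ideas

The agents announce a common plan. Any agent may challenge it by paying for different budgets. The challenge succeeds only if the others have confirmed that they can meet those budgets.

The difficulty is that an agent may withhold a confirmation. We therefore give each agent a score for what she is prepared to confirm, and reward her for announcing a higher score than the others expect. At her highest safe score, she has no freedom left to withhold anything from an audit.

Let $d\ge2$ and $0<\varepsilon\le1$. Define

$$\beta=\frac{\varepsilon}{2I},\quad\delta=\frac{\beta\eta}4,\quad\lambda=\frac\delta3,\quad\varphi=\lambda\beta,\quad\theta^2=\frac{\delta}{3\sqrt d},\quad\frac1\gamma=\Big\lceil\frac{2I/\eta+3d}{\lambda\delta}\Big\rceil.$$

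Budgets lie in the grids $\Lambda_i=(\gamma\mathbb Z\cap[-2,2])^{\mathcal N_i}$. A profile of grid budgets is *balanced* if (1) holds with equality.

### B. Certificates and Scores

Let $\Delta_i$ be the probability simplex on $\mathcal N_i$, regarded as a face of the standard simplex in $\mathbb R^d$. In the hyperplane containing the standard simplex, take the sphere of radius $2$ around its barycenter. Choose a maximal $\theta$-separated set $a_1,\dots,a_A$ on this sphere. We call these points *anchors*. Comparing balls of radius $\theta/2$ with the shell of radii $2\pm\theta/2$ gives

$$A\le2d\,(5/\theta)^{d-2}=2d\Big(\frac{600I\sqrt d}{\varepsilon\eta}\Big)^{(d-2)/2}.\tag{3}$$

Fix an agent $i$ and a planned budget $t_i\in\Lambda_i$. For $T\subseteq\Lambda_i$, define

$$G(T)=\{q\in\Delta_i:\ q\cdot(t_i-y)\le\delta\ \text{ for all }y\in T\}.$$

These are the prices at which no budget in $T$ is substantially cheaper than $t_i$.

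A *certificate* is a subset of $\Lambda_i$ with at most $d$ points. Let $L_i$ be the number of certificates. For each anchor $a_k$, publicly assign the certificates distinct ranks $0,\dots,L_i-1$, in nondecreasing order of $\operatorname{dist}(a_k,G(T))$. The distance to an empty set is infinite, and the empty certificate has rank $0$.

Let $T_k$ be the certificate of highest rank contained in $Y_i$, and let $\ell_k$ be its rank. Both depend on $i$ and $t_i$.

**Lemma 3 (Certificates).** *Let $t_i,y\in\Lambda_i\cap Y_i$, and put $y'=t_i+\lambda(y+2\delta\mathbf1-t_i)$. Then $y'$ coordinatewise dominates a convex combination of $t_i$ and points from at most $d+1$ of the certificates $T_k$.*

Appendix F gives the proof.

Put $b=\lceil A^{1/(2r-1)}\rceil$. Place the anchors, with repetitions if necessary, on the leaves of a complete $b$-ary tree of depth $2r-1$. For a node $v$, let $\ell(v)$ be the sum of the $\ell_k$ over the leaves below it. Agent $i$'s *score* is $\ell(\mathrm{root})$.

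A *claim* is a pair $(v,w)$, where $w$ is an integer between $0$ and $M=b^{2r-1}\max_iL_i$. It is *true* if $w\le\ell(v)$ and *tight* if $w=\ell(v)$.

### C. Formal Mechanism Design

An *audit* of agent $i$ starts from a claim $(\mathrm{root},w_i)$. Each round has the following parts.

1. The agent takes a current claim. In round 1 this is the root claim. In later rounds, she picks one of the claims offered in the preceding round.
2. She splits it into claims on the $b$ children, whose values must sum to at least its value. In round $r$ the children are leaves, and each value must be the rank of a certificate.
3. The challenger selects one of these claims, say $(v,w)$. In round $r$, the corresponding certificate is *opened*. In earlier rounds, he offers claims on the $b$ children of $v$, with values $c_1,\dots,c_b$ satisfying $\sum_l(c_l-1)<w$.

The two parties send their messages simultaneously, and the designer reads them in this order. A legal question always exists, since the challenger may offer zeros. An agent *forfeits* if she gives an illegal answer. She may also forfeit voluntarily in any round. Her audits then stop.

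**Mechanism 1 (Audit Mechanism).**

*Messages.* In round 1, each agent says whether she challenges, names a residue modulo $I$, and announces a *plan* $(t,p,\pi,w)$. A plan consists of:

- a balanced profile $t$;
- prices $p_n\in\gamma\mathbb Z\cap[0,I/\eta]$;
- taxes $\pi_i\in\gamma\mathbb Z\cap[-1,1]$ with $\sum_i\pi_i=0$;
- scores $w_i\in\{0,\dots,M\}$.

In every round, each message also has fields for answers in the sender's $d+1$ audits, and for questions in the $d+1$ audits of each other agent. These fields are read only when there is exactly one challenger. In that case every other agent $j$ is audited, using the entries $t_j,w_j$ of her own plan. In round $r$, a challenger either names a balanced profile $t'$ or withdraws.

*Budgets and Taxation.*

- **(R1) No challenger, identical plans.** The budgets are $t$ and the taxes are $\pi$.
- **(R2) No challenger, differing plans.** All budgets are zero. Agent $i$ receives $3$ if her plan differs from every other agent's plan only by a larger $w_i$. Every other agent pays $3$.
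- **(R3) Exactly one challenger $i$.** The challenge succeeds if all his questions are legal, he names a profile $t'$, and every $j\ne i$ has forfeited or has *confirmed* $t'_j$. Confirmation means that $t'_j$ dominates a convex combination of her announced $t_j$ and points of her opened certificates. On success, the budgets are $t'$. The challenger pays $\pi_i+p\cdot(t'_i-t_i)+\varphi$, computed from the plan of agent $i+1$ modulo $I$, and the others pay zero. On failure, all budgets and taxes are zero.
- **(R4) Several challengers.** All budgets are zero. The agent whose index equals the sum of all residues modulo $I$ receives $3$. Every other agent pays $3$.

### D. Equilibrium Analysis

**Lemma 4 (Audits).** *Suppose that agent $i$ does not challenge, and announces a plan with entries $t_i,w_i$.*

*(a) If $t_i\in Y_i$ and $w_i$ equals her score, some safe strategy makes this announcement.*

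*(b) If her strategy is safe, then $t_i\in Y_i$ and $w_i$ is at most her score.*

*(c) If her strategy is safe and $w_i$ equals her score, a sole challenger can use legal questions to open any $d+1$ of her certificates $T_k$. He can do this to all such agents at once.*

Appendix G gives the proof.

**Theorem 3 (Safe Implementation).** *For every network with $d\ge2$, every $r\ge1$ and all $\varepsilon,\eta\in(0,1]$, the Audit Mechanism satisfies (E0)–(E3) under Assumption 1. Its cost is*

$$O\left(r^2I^2d^4\,\log\frac{Id}{\varepsilon\eta}\cdot\Big(\frac{600I\sqrt d}{\varepsilon\eta}\Big)^{\frac{d-2}{4r-2}}\right).$$

*Proof Sketch:* Every equilibrium falls under (R1) and has tight scores. By Lemmas 3 and 4, any agent can then buy a small step toward a nearly optimal profile. If nobody wants to, the plan is nearly optimal. See Appendix H.

Theorems 1 and 3 immediately give the tradeoff.

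**Corollary 1 (Rounds versus Communication).** *Fix two agents sharing $d\ge3$ constraints, and fix $\eta\le1/(16\sqrt d)$. For each fixed $r$, the least cost of (E0)–(E3) is $\varepsilon^{-(d-2)/(4r-2)}$, up to a factor $O(\log(1/\varepsilon))$. Achieving a cost polylogarithmic in $1/\varepsilon$ takes $\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ rounds.*

**Remark 3.** Without safety, the cost is logarithmic. Take $r=1$, delete the scores and audits, and let every challenge succeed unless it is withdrawn. Steps 1, 3 and 4 of Appendix H then prove (E0)–(E3) for the generalized Nash equilibria used in [1]. For a fixed network and margin, the cost is $O(\log(1/\varepsilon))$.

## VII. Conclusions

The short messages of the DeNUM Mechanism depend on obligations that agents may be unable to fulfill. For deterministic budget mechanisms and pure safe equilibria, removing such obligations raises the cost of (E0)–(E3) from logarithmic to polynomial in $1/\varepsilon$, for any fixed number of rounds and $d\ge3$. The worst-case exponent is exactly $(d-2)/(4r-2)$.

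The Audit Mechanism shows that the lower bound is tight. We make no claim about its computational cost or learning dynamics, and its budget balance is an equilibrium property. We have not determined the cost when randomization is allowed, or when equilibria may be slightly worse than no sharing.

## Appendix: Proofs

### A. Properties of the Problems $P(j,S)$

Take a maximal $\sqrt{2\kappa}$-separated subset of the nonnegative part of the unit ball in $\mathbb R^{d-2}$. Balls of radius $\sqrt{2\kappa}$ around its $m$ points cover that region. Hence $m(2\kappa)^{(d-2)/2}\ge2^{-(d-2)}$. Lift each point $y$ to $(y,\sqrt{1-\|y\|^2})$. Distances do not decrease, so the lifted vectors satisfy (2).

The influences are linear and bounded by one. The utilities are strictly concave and vary by at most $1/2+2\rho\le1$. The actions

$$\tilde x_1=\Big(\frac{\mathbf1}{8\sqrt d},\frac34\Big),\qquad\tilde x_2=\Big(\frac{\mathbf1}{4\sqrt d},\frac12\Big)$$

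are interior for every $S$, and leave slack at least $1/(8\sqrt d)$ in each constraint. This proves Assumption 1. A zero budget forces $z=0$ for either agent, so $V_1^j(0)=V_2(0)=0$.

We use three further facts.

First, if $j\in S$, both agents can choose $(u_j,1)$. Thus in $P(j,S)$,

$$\mathrm{OPT}\ge\kappa/4-4\rho=\kappa/8>\varepsilon.\tag{4}$$

Second, for $j\in[m]$,

$$j\notin S,\quad t_2\in Y_2(S),\quad t_1\in Y_1,\quad t_1+t_2\le0\quad\Longrightarrow\quad V_1^j(t_1)\le V_1^0(t_1).\tag{5}$$

Indeed, any actions within these budgets satisfy $z_1\le z_2$ and $s_2\le s_1$. Therefore $u_j\cdot z_1\le u_j\cdot z_2\le(1-\kappa)s_1$, and $U^j(x_1)\le U^0(x_1)$.

Third, $\mathcal X_2(S)$ is preserved by lowering coordinates of $z$ toward zero and raising $s$ toward one. Writing $z^+$ for the positive part of $z$, we obtain

$$(-z,s)\in Y_2(S)\iff(z^+,\min\{s,1\})\in\mathcal X_2(S).\tag{6}$$

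For a fixed budget, this condition is either always false or a conjunction of variables $[j\in S]$. The conjunction ranges over those $j$ with $u_j\cdot z^+>(1-\kappa)\min\{s,1\}$.

### B. Proof of Lemma 1

Let $(\sigma_1,\sigma_2)$ be the equilibrium. In $P(0,S)$, every nonzero action has negative utility. By (E4), both agents take the zero action, so both budgets are nonnegative. By (1), they are zero. The user's payoff is therefore $-\Pi_1(\bar H)$.

Consider a transcript $H$ consistent with $\sigma_2$. It satisfies (A1) because $\sigma_2$ is safe. It satisfies (A2) because $\bar H$ is also consistent with $\sigma_2$. If $H$ is consistent with a safe user strategy, that strategy produces $H$ against $\sigma_2$. The equilibrium condition then gives (A3). Hence $f_{\bar H}(S)=1$.

Suppose that $f_{\bar H}(S\setminus\{j\})=1$ for some $j\in S$, witnessed by a strategy $\sigma_2'$. We show that $(\sigma_1,\sigma_2')$ is a safe equilibrium of $P(j,S)$.

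The strategy $\sigma_1$ remains safe because $Y_1$ is unchanged. The strategy $\sigma_2'$ is safe because $Y_2(S\setminus\{j\})\subseteq Y_2(S)$. By (A2) and induction on the round, the pair produces $\bar H$.

The provider has the same utility, safe strategies, opponent strategy and outcome as in the original equilibrium. She therefore has no profitable safe deviation.

Any safe deviation of the user produces a transcript $H$ acceptable for $(\bar H,S\setminus\{j\})$. By (A1), (5) and (A3),

$$V_1^j(t_1(H))-\Pi_1(H)\le V_1^0(t_1(H))-\Pi_1(H)\le-\Pi_1(\bar H).$$

The right side is his payoff at $\bar H$, so he cannot gain either.

This equilibrium has $W=0$, which contradicts (E1) and (4). Since $f_{\bar H}$ is monotone, $S$ is a minterm. ∎

### C. Proof of Lemma 2

An $\alpha$-random restriction independently leaves each variable free with probability $\alpha$, and otherwise fixes it to a uniform bit. We use the following form of the switching lemma [8], [9, Sec. 4.4]:

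> If a function has a CNF or DNF of width at most $\omega$, then after an $\alpha$-random restriction its decision-tree depth is at least $k$ with probability at most $(5\alpha\omega)^k$.

We also use the fact that a binomial variable is at least the floor of its mean with probability at least $1/2$ [15].

Put $\omega=\lceil\log_2K\rceil+2$, and suppose that $m\ge(10\omega)^D$. We fix variables in $D$ stages. After stage $l$, at least $\omega(10\omega)^{D-l}$ variables will be free, and every gate of level at most $l$ will have decision-tree depth below $\omega$.

At stage 1, each gate of level 1 has a CNF or DNF of width one, and we take $\alpha=1/10$. At stage $l>1$, every input to a gate of level $l$ has both a CNF and a DNF of width at most $\omega$. The gate therefore has a CNF or DNF of that width, and we take $\alpha=1/(10\omega)$.

In either case, some gate of level $l$ retains depth at least $\omega$ with probability at most $K2^{-\omega}\le1/4$. Enough variables remain free with probability at least $1/2$. A suitable restriction therefore exists. It does not increase the depth of lower gates.

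After stage $D$, set all remaining free variables to one, and let $S$ be the resulting set. Some gate has $S$ as a minterm. Under the restriction, this gate is the conjunction of all free variables. Its decision-tree depth is at least $\omega$, a contradiction. ∎

### D. Proof of Theorem 1

Let $\mu_i^k$ denote agent $i$'s message in round $k$. Condition (A2) fixes $\mu_2^1$. The provider chooses each later message knowing only the earlier rounds. Thus

$$f_{\bar H}(S)=\bigwedge_{\mu_1^1}\ \bigvee_{\mu_2^2}\ \bigwedge_{\mu_1^2}\cdots\bigvee_{\mu_2^r}\ \bigwedge_{\mu_1^r}\ [H\text{ is acceptable for }(\bar H,S)].\tag{7}$$

Conditions (A2) and (A3) do not depend on $S$. By (6), each bracket is zero or a conjunction of variables, and it merges into the last AND. Formula (7) therefore has $2r-1$ levels.

Let $B$ be the cost, and combine the formulas for all $\bar H$ into one circuit. A gate is indexed by $\bar H$ and a partial transcript, so each level has at most $2^{2B}$ gates. By (E0) and Lemma 1, every set is a minterm of some gate. Lemma 2 gives

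$$m^{1/(2r-1)}<10(2B+3).$$

Substituting (2) proves the theorem. ∎

### E. Proof of Theorem 2

We use two standard results of real algebraic geometry [16, Chs. 2, 5 and 11].

- Every first-order formula over the real field is equivalent to a quantifier-free formula.
- For a fixed dimension and degree, any $J\ge2$ polynomials admit a cylindrical decomposition into $J^{O(1)}$ cells, on each of which all their signs are constant. *Cylindrical* means that the projections of any two cells onto an initial set of coordinates are equal or disjoint.

Suppose that the mechanism exists. It satisfies (E4), and it satisfies (E1) for every $\varepsilon>0$. Lemma 1 and formula (7) therefore apply with $d=3$ and arbitrarily large $m$. All constants below depend only on the mechanism.

Order the real coordinates as $\bar H,\mu_1^1,\mu_2^2,\mu_1^2,\dots,\mu_1^r$. Let $Z_0$ be the set on which $H$ is acceptable for $(\bar H,[m])$. Let $Z_j$ be the set on which $t_2(H)=(-z,s)$ satisfies $u_j\cdot z^+>(1-\kappa)\min\{s,1\}$. By (6), membership in $Z_0,\dots,Z_m$ determines the bracket in (7) as a function of $S$.

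These sets are defined by fixed first-order formulas, with $\kappa$ and $u_j$ as parameters. The only condition that needs comment is that $H$ be consistent with a safe user strategy. It says that the user can guarantee a budget in $Y_1$ while following $H$ for as long as the provider does. This is expressed by $2r$ alternating blocks of quantifiers.

Quantifier elimination now describes all the sets by $O(m)$ polynomials of bounded degree. Take a cylindrical decomposition with $m^{O(1)}$ cells.

We claim that two gates of the same level compute the same function if their indices lie in the same projected cell. The corresponding statement holds for the brackets. For the inductive step, cylindricity implies that the children of the two indices meet exactly the same projected cells. The two gates therefore have the same set of input functions.

Keeping one gate per projected cell gives a circuit with $m^{O(1)}$ gates per level. Lemma 2 yields $m=O((\log m)^{2r-1})$, which is false for large $m$. ∎

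### F. Proof of Lemma 3

Put $G=G(\Lambda_i\cap Y_i)$. We first prove

$$q\in\bigcap_kG(T_k)\quad\Longrightarrow\quad\operatorname{dist}(q,G)\le\theta^2.\tag{8}$$

Fix such a $q$ and an anchor $a_k$. Every certificate $T\subseteq Y_i$ satisfies

$$\operatorname{dist}(a_k,G(T))\le\operatorname{dist}(a_k,G(T_k))\le\|a_k-q\|.$$

Intersect each set $G(\{\hat y\})$, for $\hat y\in\Lambda_i\cap Y_i$, with the closed ball of radius $\|a_k-q\|$ around $a_k$. Any $d$ or fewer of these convex sets have a common point. They lie in a hyperplane of dimension $d-1$, so by Helly's theorem all of them do. Thus $G$ is nonempty, and

$$\operatorname{dist}(a_k,G)\le\|a_k-q\|\quad\text{for all }k.\tag{9}$$

Let $g$ be the point of $G$ nearest to $q$. We may assume $g\ne q$. Put $e=(q-g)/\|q-g\|$. The simplex lies within distance one of its barycenter. The ray from $q$ in direction $e$ therefore travels distance at least one before it meets the sphere. Choose an anchor $a_k$ within $\theta\le1/2$ of that meeting point.

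Then $\alpha=e\cdot(a_k-q)\ge1/2$, and the component of $a_k-q$ orthogonal to $e$ has norm at most $\theta$. Hence

$$\|a_k-q\|\le\sqrt{\alpha^2+\theta^2}\le\alpha+\theta^2.$$

On the other hand, $G$ lies in the halfspace $e\cdot(x-g)\le0$, so $\operatorname{dist}(a_k,G)\ge\alpha+\|q-g\|$. Together with (9), this proves (8).

Now suppose that $y'$ dominates no convex combination of $\{t_i\}\cup\bigcup_kT_k$. Separate $y'$ from the sum of this convex hull and the nonnegative orthant. We obtain $q\in\Delta_i$ such that $q\cdot y'<q\cdot\hat y$ for every $\hat y\in\{t_i\}\cup\bigcup_kT_k$. Taking $\hat y=t_i$ gives $q\cdot(t_i-y)>2\delta$.

The coordinates of $t_i$ and $y$ lie in $[-1,2]$. If $q$ belonged to every $G(T_k)$, then (8) would give

$$q\cdot(t_i-y)\le\delta+3\sqrt d\,\theta^2=2\delta.$$

So some $\hat y\in\bigcup_kT_k$ has $q\cdot(t_i-\hat y)>\delta$. But $q\cdot(t_i-y')\le3\lambda=\delta$. Hence $q\cdot\hat y<q\cdot y'$, a contradiction.

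Finally, Carathéodory's theorem reduces the convex combination to at most $d+1$ points. ∎

### G. Proof of Lemma 4

*(a)* The agent always picks a true claim and splits it into the tight claims on the children. She can keep doing so. Indeed, if $(v,w)$ is true and the offer on its children $v_1,\dots,v_b$ is legal, then

$$\sum_l(c_l-1)<w\le\sum_l\ell(v_l),$$

so $c_l\le\ell(v_l)$ for some $l$. She never forfeits, and she opens only certificates contained in $Y_i$. Her final budget is $0$, or $t_i$, or a vector dominating a convex combination of points of $Y_i$. Each of these lies in $Y_i$.

*(b)* The others might copy her plan and refrain from challenging. Safety therefore requires $t_i\in Y_i$.

We show that a safe strategy never forfeits, and never makes or picks a false claim, while there is a sole challenger whose questions have been legal. Her strategy is pure, and safety concerns all transcripts. We may therefore choose the others' messages in each round with knowledge of hers.

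Every $y\in\Lambda_i$ extends to a balanced profile: for each $n\in\mathcal N_i$, assign $-y_n$ to another member of $\mathcal I_n$. Let all the other audited agents forfeit by round $r$, and let the challenger keep all his questions legal. If agent $i$ forfeits, he can impose $-2\cdot\mathbf1\notin Y_i$ on her.

Suppose instead that she makes or picks a false claim. Every legal split of a false claim contains a false claim. The challenger selects a false claim $(v,w)$ in her split and, before round $r$, offers $c_l=\ell(v_l)+1$. This offer is legal because $\ell(v)<w$, and all its claims are false. Continuing in this way, she either forfeits or opens a certificate of rank above $\ell_k$ at some leaf $k$. That certificate contains a point $y\notin Y_i$, which the challenger can impose on her. This contradicts safety.

In particular, her root claim is true.

*(c)* Assign a target leaf to each audit. We maintain a tight current claim at a node above the target. By the proof of (b), the claims in her split are true. Their values sum to at least a tight value, so all of them are tight.

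The challenger selects the child $v$ on the path to the target. Before round $r$, he offers $\ell(v_l)$ on the child of $v$ on that path, and $\ell(v_l)+1$ on every other child. This is legal, since $\sum_l(c_l-1)=\ell(v)-1$. Only the claim on the path is true, so she must pick it.

In round $r$, the tight claim at target leaf $k$ opens $T_k$. Against fixed pure strategies, the earlier rounds determine all current answers. The challenger can therefore follow this rule in all audits at once. ∎

### H. Proof of Theorem 3

We use the following rounding fact:

$$y_i\in[-2,2]^{\mathcal N_i}\ \ \forall i,\quad\sum_{i\in\mathcal I_n}y_{i,n}\le-\gamma|\mathcal I_n|\ \ \forall n\quad\Longrightarrow\quad\text{some balanced }t\text{ has }t\ge y.\tag{10}$$

To see this, round every entry up to the grid. Then raise negative entries in steps of $\gamma$ until each sum is zero. Throughout, $x^o$ denotes an optimal action profile.

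*Step 1: Every equilibrium falls under (R1).* Challenging and then withdrawing always yields a zero budget, so it is safe.

- Under (R4), a losing agent can challenge, withdraw and choose the winning residue. Her payoff rises from $-3$ to $3$.
- Under (R3), a non-challenger has payoff at most $1$. The same deviation gives her $3$.
- Under (R2), at most one agent is rewarded, so someone has payoff $-3$. She obtains $0$ by challenging and withdrawing.

Thus (R1) applies, and (E3) holds. Any agent can still obtain $0$ by challenging and withdrawing, which gives (E2).

*Step 2: The announced scores are tight.* By Lemma 4(b), $t_i\in Y_i$ and $w_i$ is at most agent $i$'s score. If it were smaller, Lemma 4(a) would let her safely raise $w_i$ to her score. She would then obtain $3$ under (R2). Her payoff under (R1) is at most $2$, so this is impossible in equilibrium.

*Step 3: Efficiency.* Let $(t,p,\pi,w)$ be the equilibrium plan. Put $x=(1-\beta)x^o+\beta\tilde x$, and round $h_i(x_i)$ up to a grid point $y_i$. Then $y_i\in Y_i\cap[-1,1]^{\mathcal N_i}$, and

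$$W(y)\ge\mathrm{OPT}-\beta I=\mathrm{OPT}-\varepsilon/2,\qquad\sum_{i\in\mathcal I_n}y_{i,n}\le(\gamma-4\delta)|\mathcal I_n|.$$

Put $y_i'=t_i+\lambda(y_i+2\delta\mathbf1-t_i)$. Since $t$ is balanced and $\gamma\le\lambda\delta\le\delta$,

$$\sum_{i\in\mathcal I_n}y'_{i,n}\le\lambda(\gamma-2\delta)|\mathcal I_n|\le-\gamma|\mathcal I_n|.$$

By (10), some balanced $t'$ dominates $y'$. Each $t_i'$ lies in $Y_i$. Concavity and monotonicity give

$$W(t')-W(t)\ge\lambda\big(\mathrm{OPT}-\varepsilon/2-W(t)\big).\tag{11}$$

Any agent $i$ can challenge and name $t'$. This is safe, since her budget will be $t_i'$ or zero. By Step 2 and Lemmas 3 and 4(c), she can make the challenge succeed. The equilibrium condition therefore gives

$$V_i(t_i')-V_i(t_i)\le p\cdot(t_i'-t_i)+\varphi.$$

Sum over $i$. The price terms cancel because both profiles are balanced. Hence $W(t')-W(t)\le I\varphi=\lambda\varepsilon/2$. With (11), this proves (E1).

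*Step 4: Existence.* By Slater's condition, there are multipliers $p^o\ge0$ such that

$$\sum_ig_i=\mathrm{OPT},\qquad g_i=\max_{x_i\in\mathcal X_i}\{U_i(x_i)-p^o\cdot h_i(x_i)\}.$$

Evaluating at $\tilde x$ gives $\eta\sum_np_n^o|\mathcal I_n|\le I$, so $p_n^o\le I/\eta$. Round $p^o$ down to a grid vector $p$.

Apply (10) to the influences of $(1-\gamma/\eta)x^o+(\gamma/\eta)\tilde x$. This gives a balanced $t$ with $t_i\in Y_i$ and $W(t)\ge\mathrm{OPT}-I\gamma/\eta$. There are two cases.

- If $W(t)\ge I\gamma$, round each $V_i(t_i)$ down to $\gamma\mathbb Z$. Then lower positive entries in steps of $\gamma$ until the sum is zero. Call the result $\pi$.
- Otherwise, replace $t$ by zero and set $\pi=0$.

In both cases, $\pi_i\le V_i(t_i)$, $|\pi_i|\le1$, $\sum_i\pi_i=0$ and $W(t)\ge\mathrm{OPT}-2I\gamma/\eta$.

Every $y\in Y_i$ satisfies $V_i(y)-p^o\cdot y\le g_i$. The numbers $g_i-V_i(t_i)+p^o\cdot t_i$ are therefore nonnegative, and they sum to $\mathrm{OPT}-W(t)$. Consequently, for every $y\in\Lambda_i\cap Y_i$,

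$$V_i(y)-V_i(t_i)-p\cdot(y-t_i)\le2I\gamma/\eta+3d\gamma\le\lambda\delta\le\varphi.\tag{12}$$

Let $w$ list the true scores at $t$. Let all agents announce $(t,p,\pi,w)$ and use the strategies of Lemma 4(a). All payoffs are nonnegative. Consider a safe deviation by agent $i$.

- Keeping the plan without challenging changes nothing.
- Changing the plan without challenging gives $-3$. The reward in (R2) would require the same $t_i$ and a larger $w_i$, which is unsafe by Lemma 4(b).
- A failed challenge gives zero.
- A successful challenge is unprofitable by (12).

This proves (E0).

*Step 5: Cost.* Put $\xi=\log(Id/(\varepsilon\eta))$. Then $\log(1/\gamma)=O(\xi)$ and $\log L_i=O(d^2\xi)$. Since $b\le2A^{1/(2r-1)}$, we have $\log M=O(r+d^2\xi)$.

In each round, each agent sends $O(Idb)$ numbers of $O(r+d^2\xi)$ bits each. This count includes the plan and the profile $t'$, since there are at most $Id$ constraints. The total is $O(r^2I^2d^3\xi\,b)$ bits. Substituting (3) completes the proof. ∎

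## References

[1] M. Zhang and J. Huang, "Efficient network sharing with asymmetric constraint information," arXiv:1901.10388, 2019.

[2] A. Sinha and A. Anastasopoulos, "A general mechanism design methodology for social utility maximization with linear constraints," arXiv:1503.02240, 2015.

[3] L. Hurwicz, E. Maskin, and A. Postlewaite, "Feasible Nash implementation of social choice rules when the designer does not know endowments or production sets," in *The Economics of Informational Decentralization*, Kluwer, 1995, pp. 367–433.

[4] G. Tian, "Implementation in economies with non-convex production technologies unknown to the designer," *Games Econ. Behav.*, vol. 66, 2009.

[5] S. Reichelstein and S. Reiter, "Game forms with minimal message spaces," *Econometrica*, vol. 56, pp. 661–692, 1988.

[6] I. Segal, "Nash implementation with little communication," *Theoretical Economics*, vol. 5, pp. 51–71, 2010.

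[7] E. Maskin, "Nash equilibrium and welfare optimality," *Rev. Econ. Stud.*, vol. 66, 1999.

[8] J. Håstad, "Almost optimal lower bounds for small depth circuits," in *Proc. ACM STOC*, 1986.

[9] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[10] M. Klawe, W. Paul, N. Pippenger, and M. Yannakakis, "On monotone formulae with restricted depth," in *Proc. ACM STOC*, 1984.

[11] R. Boppana, "Threshold functions and bounded depth monotone circuits," *J. Comput. Syst. Sci.*, vol. 32, 1986.

[12] R. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[13] E. Bronshtein and L. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[14] T. Saijo, "Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation," *Econometrica*, vol. 56, 1988.

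[15] R. Kaas and J. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, 1980.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
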